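# Fair k-Median/Means with Outliers: The Optimal Exponent of the Outlier Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Han, Xu, Xu and Zhang (COCOON'23) approximate $k$-median/means with $m$ outliers within $(3+\varepsilon)/(9+\varepsilon)$ in $((m+k)/\varepsilon)^{O(k)}\cdot n^{O(1)}$ time, and suggest carrying their framework over to fair clustering. We determine how far this guarantee can be improved there. We consider proportional fairness with additive violation, for two protected attributes whose number of values is part of the input. Known techniques give ratio $(3+\varepsilon)/(9+\varepsilon)$ and constant violation in $(m+1)^k(k/\varepsilon)^{O(k)}\cdot n^{O(1)}$ time. Our main result is that the exponent $k$ is optimal. Under SETH, lowering it to $(1-\delta)k$ for any $\delta>0$ rules out every constant ratio with constant violation, whatever the remaining dependence on $k$. Raising it does not help either. Under ETH, ratios $3-\varepsilon$ and $9-\varepsilon$ with constant violation are impossible even in $\psi(k)\cdot2^{m^{1-\delta}}\cdot n^{O(1)}$ time, for any computable $\psi$. Both lower bounds persist when the number of open facilities may be any computable function of $k$.

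**Keywords:** Hardness of approximation · Fixed-parameter tractability · Clustering with outliers · Fair clustering

## 1 Introduction

In $k$-median/means we open $k$ facilities in a metric space and pay, for every client, its distance or squared distance to the facility serving it. The two problems are NP-hard to approximate below $1+2/e$ and $1+8/e$, respectively [14,21]. Cohen-Addad et al. [10] attain these ratios up to $\varepsilon$ in *fixed-parameter tractable* (fpt) time, that is, in $\psi(k)\cdot n^{O(1)}$ time for a computable function $\psi$. They also show that the ratios are optimal in fpt time under Gap-ETH.

Charikar et al. [5] allow $m$ clients to remain unserved. This gives $k$-median with outliers ($k$-MedO) and $k$-means with outliers ($k$-MeaO). Both have constant approximations in polynomial time, for example $6.994+\varepsilon$ for $k$-MedO [15] and $9+\varepsilon$ for $k$-MeaO [23].

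Parameterized algorithms for these problems differ in how they depend on $m$. Agrawal et al. [1] recover the outlier-free ratios at the price of a factor $((k+m)/\varepsilon)^{O(m)}$. Goyal et al. [13] obtain $3+\varepsilon$ and $9+\varepsilon$ with a factor of only $((k+m)/\varepsilon)^{O(k)}$. Chen et al. [7] reach the latter guarantee by a very simple method: guess $k$ *leaders* in a coreset, and open the facility nearest to each. They point to the mild dependence on $m$ as the advantage of this method, and name fair clustering as its next target.

In fair clustering [4,9], every protected group must have a prescribed share of every cluster. When groups overlap, enforcing such constraints exactly is already hard for $k=2$ [2], so it is standard to allow an additive violation. Bera et al. [4] give constant approximations with violation $O(\Delta)$, where each client lies in at most $\Delta$ groups. Coresets for fair clustering are known without outliers [3] and with them [19], and Jaiswal and Kumar [22] remove outliers from constrained problems in time exponential in $m$.

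Less is known about lower bounds that survive additive violation. Cheng et al. [8] recently show that Euclidean fair $k$-means is NP-hard to approximate below 3, even with fractional assignments. That result concerns polynomial time and does not involve outliers. We know of no published lower bound on how the running time must depend on $m$ once violation is allowed.

**Our Contribution.** We show that for fair $k$-MedO/$k$-MeaO the leader framework is optimal in its dependence on $m$, and that a much larger dependence would not improve its ratio. Let $z=1$ for median and $z=2$ for means. All algorithms in this paper are deterministic. Our hard instances are *balanced*: clients have two attributes, and a cluster must contain equally many clients with each value of each attribute.

- As a benchmark, the framework gives ratio $3^z+\varepsilon$ and violation $4\Delta+4$ in $(m+1)^k(k/\varepsilon)^{O(k)}n^{O(1)}$ time (Theorem 2). This is essentially a combination of [4,7,13]. We include a proof because we need a deterministic algorithm with exponent exactly $k$.
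- Under the Strong Exponential Time Hypothesis (SETH), for every $k\ge3$ and $\delta\in(0,1)$ there is a $\gamma>0$ such that ratio $n^\gamma$ with violation $n^\gamma$ is impossible in $O(n^{k-\delta})$ time. Moreover, ratio $n^{1/4}$ with violation $n^{1/4}$ is W[2]-hard with parameter $k$, even on a line (Theorem 3).
- Under the Exponential Time Hypothesis (ETH), ratio $3^z-\varepsilon$ with constant violation is impossible in $\psi(k)2^{m^{1-\delta}}n^{O(1)}$ time (Theorem 5).

Together these give a sharp threshold. Assume SETH, and consider balanced instances, violation 12, and running time $\psi(k)(m+1)^{ak}n^{O(1)}$ for a constant $a>0$. If $a<1$, no constant ratio is achievable. If $a\ge1$, the infimum of the achievable ratios is exactly $3^z$. The first case is caused by the combination of fairness and outliers, since each of them alone admits constant approximations in polynomial time.

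Our lower bounds need the fairness constraints and make no claim about unconstrained $k$-MedO/$k$-MeaO. They also need the number of attribute values to grow with the input.

Section 2 gives the definitions and the algorithm. Sections 3 and 4 prove the two lower bounds, and Sect. 5 lists open questions.

## 2 A Leader-Based Approximation

We begin with the problem and the special case used in our reductions. Distinct points may share a location, and $n^{O(1)}$ denotes a polynomial in the input size whose degree does not depend on $k$.

**Definition 1.** *(Fair $k$-MedO/$k$-MeaO) An instance consists of a metric space $(X\cup F,d)$ on $n$ points, with clients $X$ and facilities $F$, integers $k\ge1$ and $0\le m<|X|$, and groups $G_j\subseteq X$ with bounds $0\le\beta_j\le\alpha_j\le1$. Each client lies in at most $\Delta$ groups. A solution opens a set $S\subseteq F$ of at most $k$ facilities and chooses disjoint clusters $X_f\subseteq X$, $f\in S$, that contain all but at most $m$ clients. Its cost is $\sum_{f\in S}\sum_{x\in X_f}d^z(x,f)$. It has violation $\lambda$ if*

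$$\beta_j|X_f|-\lambda\le|X_f\cap G_j|\le\alpha_j|X_f|+\lambda\qquad\text{for all } f\in S \text{ and all } j.$$

*It is fair if it has violation 0, and $\mathrm{OPT}$ is the least cost of a fair solution.*

A *$\rho$-approximation with violation $\lambda$* returns a solution with violation $\lambda$ and cost at most $\rho\cdot\mathrm{OPT}$ whenever a fair solution exists. When we allow an algorithm more facilities or more outliers, $\mathrm{OPT}$ still refers to $k$ and $m$.

**Definition 2.** *(Balanced instance) Every client has two attributes, each with $g$ possible values. There is one group for each value of each attribute, and all bounds are $\alpha_j=\beta_j=1/g$.*

Thus $\Delta=2$, and the clients are the edges of a bipartite multigraph with $g$ vertices on each side. Violation $\lambda$ means that, in every cluster $X_f$, the degree of every vertex is within $\lambda$ of $|X_f|/g$.

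Once the facilities are fixed, we assign clients as Bera et al. [4] do, using the following result.

**Theorem 1.** *(Király et al. [26]; see [4, Theorem 9]) Consider a matroid with element costs, and a family of subsets with integer lower and upper bounds, such that each element lies in at most $\Delta'$ subsets. Suppose a point $y$ of the base polytope satisfies all bounds. Then one can find in polynomial time a basis that costs at most as much as $y$ and violates each bound by at most $2\Delta'-1$.*

**Lemma 1.** *If $S$ admits a fair solution, then one can find in polynomial time a solution on $S$ that has violation $4\Delta+4$ and costs no more than any fair solution on $S$.*

*Proof.* Try every number $t\ge|X|-m$ of served clients. Consider the matroid on $X\times S$ whose bases are the sets of $t$ pairs with distinct clients. Its base polytope is

$$\Big\{y\ge0:\ \sum_f y_{xf}\le1\ \text{ for all }x,\quad\sum_{x,f}y_{xf}=t\Big\}.$$

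By linear programming, find a cheapest point $y$ in it that satisfies the fairness constraints fractionally, if there is one. Bound each of the sets $X\times\{f\}$ and $G_j\times\{f\}$ by the floor and ceiling of its $y$-value, and apply Theorem 1 with $\Delta'=\Delta+1$. Every $|X_f|$ and every $|X_f\cap G_j|$ ends within $2\Delta+2$ of its fractional value, so the violation is at most $4\Delta+4$. Return the cheapest result over all $t$. □

Algorithm 1 chooses the facilities. Fix $\varepsilon\in(0,1/2]$. Let $c\ge1$ be the ratio of a polynomial-time constant approximation for unconstrained $k$-median/means, such as local search [16]. Put $\theta=\varepsilon/40$ and $\tau=\theta^{z+1}/(2ck)$. As in [1,22], we start from a solution with $k+m$ centers. A greedy hitting set replaces the random sampling of [13].

**Algorithm 1.** Leader-based fair approximation

1. Compute a $c$-approximate set $B\subseteq X\cup F$ of at most $k+m$ centers for $X$, without fairness or outliers. Put $\mu(x)=d^z(x,B)$ and $\Phi=\sum_{x\in X}\mu(x)$.
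2. For each $f\in F$, sort $X$ by distance from $f$, and let $P_f$ be the shortest prefix of $\mu$-weight at least $\tau\Phi$.
3. If $\Phi=0$, let $H=\emptyset$. Otherwise greedily find a set $H\subseteq X$ that meets every $P_f$. Put $C=B\cup H$.
4. For each nonempty set of at most $k$ leaders in $C$, open a nearest facility of every leader and apply Lemma 1.
5. Return the cheapest solution found.

**Lemma 2.** *We have $|C|\le m+O(k\varepsilon^{-3}\log n)$. If a fair solution exists, then some facility set tried in Step 4 admits a fair solution of cost at most $(3^z+\varepsilon)\mathrm{OPT}$.*

*Proof.* Suppose $\Phi>0$. By averaging with weights $\mu$, some client lies in at least a $\tau$ fraction of any collection of prefixes $P_f$. Hence $|H|\le1+\tau^{-1}\ln n$, which gives the size bound.

The optimal facilities together with the optimal outliers are a feasible choice in Step 1, so $\Phi\le c\cdot\mathrm{OPT}$. Consider a nonempty optimal cluster $X_i$ with facility $f_i$, size $n_i$ and cost $c_i$. Put $r_i=((1+\theta)c_i/n_i)^{1/z}$, and let $Y_i$ be the set of clients of $X_i$ within distance $r_i$ of $f_i$. Markov's inequality gives $|Y_i|\ge\theta n_i/2$.

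If $\mu(Y_i)>\tau\Phi$, then all of $P_{f_i}$ lies within distance $r_i$ of $f_i$, and hence so does a point of $H$. Otherwise some $x\in Y_i$ has

$$d^z(x,B)\le\frac{2\tau\Phi}{\theta n_i}\le\frac{\theta^z\,\mathrm{OPT}}{kn_i}.$$

In both cases there is a leader $p_i\in C$ with $d(p_i,f_i)\le r_i+\theta(\mathrm{OPT}/(kn_i))^{1/z}$.

Let $\hat f_i$ be the facility opened for $p_i$. Then $d(f_i,\hat f_i)\le2d(p_i,f_i)$. Assign all of $X_i$ to $\hat f_i$. This solution is fair even if some $\hat f_i$ coincide, because a union of disjoint fair clusters is fair. By Minkowski's inequality, the $z$-th root of its cost is at most

$$\big(1+2(1+\theta)^{1/z}+2\theta\big)\mathrm{OPT}^{1/z}\le(3+4\theta)\,\mathrm{OPT}^{1/z}.$$

Finally, $(3+4\theta)^z\le3^z+\varepsilon$. □

Step 4 has at most $|C|^k$ iterations, and $(\ln n)^k\le k!\cdot n$. Lemmas 1 and 2 therefore give our benchmark.

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$, fair $k$-MedO/$k$-MeaO has a $(3^z+\varepsilon)$-approximation with violation $4\Delta+4$ that runs in $(m+1)^k(k/\varepsilon)^{O(k)}\cdot n^{O(1)}$ time.*

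## 3 A Cycle-Based Lower Bound on the Running Time

We reduce from set cover. Every set becomes a location whose clients almost form a balanced cluster. The few missing clients come from a common supply, which suffices only if the chosen sets form a cover. A shortage cannot be repaired locally: it propagates around a long even cycle and forces many clients to travel.

**Lemma 3.** *Let $K\ge k$, $\rho$ and $R$ be positive integers. Let $Z_1,\dots,Z_N\subseteq U$, where $N\ge2k$ and $|U|=D\ge1$. Let $p_0,\dots,p_N$ be locations with pairwise distances in $[1,R]$. One can construct a number $\Lambda$ and a balanced instance on these locations with*

$$n\le96Kk^2ND^3R^{2z}\rho^3$$

*points, such that the following hold.*

*(i) If $k$ of the sets cover $U$, then $\mathrm{OPT}<\Lambda$.*

*(ii) If no $K$ or fewer sets cover $U$, then every solution with at most $K$ facilities, at most $m+\rho$ outliers and violation $\rho$ costs at least $\rho\Lambda$.*

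*Proof.* Put

$$L=2kD\rho R^z,\qquad W=8KL\rho,\qquad\Lambda=kDWR^z.$$

For each $u\in U$, take a cycle with edges $e_{u,0},\dots,e_{u,2L-1}$ in cyclic order. Its even edges form one perfect matching and its odd edges form another. The disjoint union of these cycles is bipartite, with $g=DL$ vertices on each side. These vertices are the attribute values.

Place one facility at every location, and place clients as follows.

- If $u\in Z_j$, put $W$ copies of every odd edge of cycle $u$ at $p_j$.
- If $u\notin Z_j$, put $W$ copies of every even edge of cycle $u$, except $e_{u,0}$, at $p_j$.
- For every $u$, put $(k-1)W$ copies of $e_{u,0}$ at $p_0$.

Set $m=|X|-kgW$. This is nonnegative because $|X|\ge ND(L-1)W\ge kgW$. We have $n\le3NDLW$, which is the claimed bound.

(i) Open the facilities of $k$ covering sets with distinct indices. The cluster at $p_j$ takes all clients at $p_j$, and $W$ copies of $e_{u,0}$ for each $u\notin Z_j$. The supply suffices because each $u$ is missed by at most $k-1$ of the chosen sets. Every cluster is $W$-regular, so it is fair and has size $gW$. Only clients at $p_0$ incur a cost, and their total cost is at most $(k-1)DWR^z<\Lambda$.

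(ii) Fix such a solution. Some $u\in U$ lies in no set $Z_j$ whose facility is open. Hence no odd edge of cycle $u$ is located at an open facility.

Put $s_f=|X_f|/g$, and let $x_{f,r}$ be the number of copies of $e_{u,r}$ in $X_f$. The constraint at the vertex between $e_{u,r}$ and $e_{u,r+1}$ reads

$$|x_{f,r}+x_{f,r+1}-s_f|\le\rho.$$

It follows that $x_{f,1}\ge s_f-x_{f,0}-\rho$ and $x_{f,r+2}\ge x_{f,r}-2\rho$. Therefore

$$x_{f,r}\ge s_f-x_{f,0}-2L\rho\qquad\text{for every odd }r.$$

At least $kgW-\rho$ clients are served, so $\sum_fs_f\ge kW-\rho$. The supply gives $\sum_fx_{f,0}\le(k-1)W$. Summing over the at most $K$ clusters, we obtain for every odd $r$

$$\sum_fx_{f,r}\ge W-\rho-2KL\rho\ge W/2.$$

There are $L$ odd values of $r$, and each client counted here pays at least 1. The cost is thus at least $LW/2=\rho\Lambda$. □

To allow $K>k$ facilities we need a gap version of set cover. Its SETH-hardness is due to Karthik et al. [24]. We also need a small universe, since otherwise Lemma 3 would lose a constant factor in the exponent. For fixed $K$ there is a short direct argument, similar to the enumeration of bad patterns by Guruswami and Ren [18].

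**Lemma 4.** *Fix $K\ge k$. Given $Z_1,\dots,Z_N\subseteq U_0$ with $|U_0|\ge2$, one can construct in $N|U_0|^{O(1)}$ time sets $Z'_1,\dots,Z'_N$ over a nonempty universe $U$ of size $|U_0|^{O(1)}$ with the following property. If $k$ of the old sets cover $U_0$, then $k$ of the new sets cover $U$. Otherwise no $K$ or fewer new sets cover $U$.*

*Proof.* Let $U$ consist of all pairs $(T,\mathcal P)$ such that $T\subseteq U_0$, $1\le|T|\le K^k$, and $\mathcal P$ is a family of subsets of $T$ in which no $k$ or fewer members have union $T$. Put $(T,\mathcal P)$ into $Z'_j$ if and only if $Z_j\cap T\notin\mathcal P$. The bounds on size and time are immediate.

If $k$ old sets cover $U_0$, their intersections with $T$ have union $T$, so these intersections cannot all lie in $\mathcal P$. The corresponding new sets therefore cover $U$.

Now suppose that no $k$ old sets cover $U_0$, and let $J$ be a nonempty set of at most $K$ indices. For each tuple in $J^k$, choose an element of $U_0$ missed by all sets of the tuple. Let $T$ be the set of chosen elements, and put $\mathcal P=\{Z_j\cap T:j\in J\}$. Then $(T,\mathcal P)$ belongs to $U$ but to no $Z'_j$ with $j\in J$. □

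We use SETH in its sparse form [20]: for every $\eta>0$ there is a $c$ such that satisfiability of CNF formulas with $v$ variables and at most $cv$ clauses cannot be decided in $O(2^{(1-\eta)v})$ time. The two lemmas now give our main result.

**Theorem 3.** *The following hold for balanced instances of both fair $k$-MedO and fair $k$-MeaO.*

*(a) Assume SETH. Fix $K\ge k\ge3$ and $\delta\in(0,1)$, and put $\gamma=\delta/(14k)$. No $n^\gamma$-approximation with violation $n^\gamma$ runs in $O(n^{k-\delta})$ time. This holds even if it may open $K$ facilities and discard $m+n^\gamma$ clients, and even if all distances are 0 or 1.*

*(b) On the real line, no $n^{1/4}$-approximation with violation $n^{1/4}$ runs in $\psi(k)n^{O(1)}$ time unless $\mathrm{FPT}=\mathrm{W}[2]$, or in $\psi(k)n^{o(k)}$ time unless ETH fails. Here $\psi$ is any computable function.*

*Proof.* (a) Take a formula with $v$ variables and at most $cv$ clauses. Following Pătraşcu and Williams [27], split the variables into $k$ nearly equal blocks. Let $U_0$ consist of the clauses and one marker per block. For every assignment to a block, create a set containing the marker of that block and the clauses that the assignment satisfies. There are $N=\Theta(2^{v/k})$ sets, and $k$ of them cover $U_0$ if and only if the formula is satisfiable.

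Apply Lemma 4, which gives $D=v^{O(1)}=N^{o(1)}$. Then apply Lemma 3 with $R=1$ and $\rho=\lceil N^{2\gamma}\rceil$. For large $v$,

$$n\le N^{1+6\gamma+o(1)}\le N^{1+7\gamma}\le N^2,$$

so $n^\gamma\le\rho$. Run the supposed algorithm for its allotted time. Accept if it returns a solution that obeys the relaxed constraints and costs less than $\rho\Lambda$. By Lemma 3, this decides satisfiability.

Writing down the instance takes $O(n^2\log n)$ time, and $k-\delta>2$. The total time is therefore

$$O\big(N^{(1+7\gamma)(k-\delta)}\big)\le O\big(N^{k-\delta/2}\big)=O\big(2^{(1-\delta/(2k))v}\big).$$

The saving $\delta/(2k)$ does not depend on $c$, which contradicts SETH.

(b) Deciding whether $k$ sets cover a universe is W[2]-hard [11], and under ETH it has no $\psi(k)(N+D)^{o(k)}$-time algorithm [6]. Duplicate sets so that $N\ge2k$. Apply Lemma 3 with $K=k$, $p_j=j$, $R=N$ and $\rho=96k^3ND^3R^{2z}$. Then $n\le\rho^4$, which is polynomial in $N+D$, and $k$ is unchanged. Since $n^{1/4}\le\rho$, the supposed algorithm decides set cover as in (a). □

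**Corollary 1.** *Assume SETH, and let $\delta\in(0,1)$. No algorithm with running time $\psi(k)(m+1)^{(1-\delta)k}n^{O(1)}$ achieves ratio $n^{o(1)}$ and violation $n^{o(1)}$ on balanced instances. This holds even if it may open $K(k)$ facilities, for arbitrary functions $\psi$ and $K$.*

*Proof.* We have $m+1\le n$. For a sufficiently large fixed $k$, the running time is thus $O(n^{k-1/2})$, and Theorem 3(a) applies. □

## 4 A Torus-Based Lower Bound on the Ratio

We now show that spending more time on the outliers does not improve the ratio $3^z$. We start from the following result.

**Theorem 4.** *(Guruswami et al. [17]) Assume ETH. There is an $\varepsilon_0>0$ such that no algorithm, fpt in the number of variables, distinguishes satisfiable instances of 2-CSP from instances in which every assignment violates more than an $\varepsilon_0$ fraction of the constraints.*

The aim is to make fairness restrict which clients can be served *at all*, however they are divided into clusters. The next gadget enforces arbitrary packing constraints on the served clients with only two attributes. It rests on a conservation law familiar from dimer models on a torus [25]: in a circulation, all forward movement in a coordinate must be cancelled by arcs that wrap around.

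**Definition 3.** *(Torus gadget) Let $A$ be a set of at least $k$ labels, let $b:2^A\to\{0,\dots,k\}$, and let $L\ge2$ and $W\ge1$ be integers. Put $D=2^{|A|}$. The vertex set is $V=\{0,\dots,L\}^D$, with coordinates indexed by the subsets $Q\subseteq A$ in a fixed order. A vertex is inner if none of its coordinates equals $L$, and outer otherwise. For $a\in A$, let $\chi_a$ be the 0/1 vector whose coordinate $Q$ is 1 exactly when $a\in Q$. The arcs are as follows.*

- *Steps. For each inner $u$ and each $a\in A$, there are $W$ arcs from $u$ to $u+\chi_a$, labelled $a$.*
- *Wraps. For each outer $u$, let $Q$ be its first coordinate equal to $L$. There are $b(Q)W$ arcs, called $Q$-wraps, from $u$ to the vertex obtained by resetting that coordinate to 0.*
- *Loops. Each outer vertex has $kW$ loops.*

**Lemma 5.** *The torus gadget has the following properties.*

*(i) Suppose that $I\subseteq A$ has $k$ elements and $|I\cap Q|\le b(Q)$ for all $Q$. Then there are disjoint arc sets $Y_a$, $a\in I$, such that $Y_a$ has in-degree and out-degree $W$ at every vertex and contains $WL^D$ steps labelled $a$.*

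*(ii) Suppose that the in-degree and out-degree of an arc set $Y$ differ by at most $\kappa$ at every vertex. Then, for every $Q\subseteq A$, the set $Y$ contains at most $(b(Q)W+L\kappa)|V|$ steps with labels in $Q$.*

*Proof.* (i) Fix $a\in I$. From each inner vertex $u$, take a step to $u+\chi_a$ and then follow wraps until an inner vertex is reached. A $Q$-wrap is needed only if $a\in Q$, and in that case $b(Q)\ge1$, so it exists.

All vertices after the start of this walk are congruent to $u+\chi_a$ modulo $L$. Walks from different inner vertices therefore share no outer vertex and end at different inner vertices. No walk repeats an outer vertex, because each wrap reduces the number of coordinates equal to $L$. Add a loop at every outer vertex that is not visited. The resulting arc set has in-degree and out-degree 1 everywhere and contains $L^D$ steps. Let $Y_a$ consist of $W$ copies of it.

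There are enough parallel arcs to make the sets $Y_a$ disjoint. Steps labelled $a$ are used only by $Y_a$. At most $kW$ loops are used at any vertex. At most $|I\cap Q|\,W\le b(Q)W$ of the $Q$-wraps leaving any vertex are used.

(ii) Sum the change in coordinate $Q$ over all arcs of $Y$:

$$\sum_{(u\to u')\in Y}(u'_Q-u_Q)=\sum_{u\in V}u_Q\big(\mathrm{in}_Y(u)-\mathrm{out}_Y(u)\big)\le L\kappa|V|.$$

On the left, each step with a label in $Q$ contributes 1, each $Q$-wrap contributes $-L$, and all other arcs contribute 0. The gadget has at most $b(Q)W(L+1)^{D-1}$ $Q$-wraps, and $L(L+1)^{D-1}\le|V|$. The claim follows. □

The gadget is large compared with $A$, so $|A|$ must depend on $k$ alone. We arrange this by a standard hashing argument.

**Lemma 6.** *Given a set $\Sigma$ with $|\Sigma|\ge2$ and an integer $q\ge2$, one can compute in $(q|\Sigma|)^{O(1)}$ time a list of $M=q\lceil\log_2|\Sigma|\rceil$ maps $\Sigma\to\{1,\dots,q\}$ such that any two distinct symbols collide under at most $4M/q$ of the maps.*

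*Proof.* Choose the maps one at a time. Give a pair of symbols weight $2^j$ if it has collided $j$ times so far. To build the next map, process the symbols in order, and give each the value that minimizes its collision weight with the earlier symbols. The colliding pairs then carry at most a $1/q$ fraction of the total weight. The final total weight is at most $|\Sigma|^2(1+1/q)^M\le2^{4M/q}$, and this also bounds the weight of each pair. □

We combine these tools with the consistency construction of Feige et al. [12] and the distances 1 and 3 of Guha and Khuller [14].

**Theorem 5.** *Assume ETH. Let $\varepsilon,\delta\in(0,1)$, and let $\psi$, $\lambda$ and $K$ be computable functions. On balanced instances, fair $k$-MedO/$k$-MeaO has no $(3^z-\varepsilon)$-approximation with violation $\lambda(k)$ that runs in $\psi(k)\cdot2^{m^{1-\delta}}\cdot n^{O(1)}$ time, even if it may open $K(k)$ facilities.*

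*Proof.* Fix $\eta\le\varepsilon/100$ such that $1/\eta$ is a positive integer. Take an instance from Theorem 4 with $\nu$ variables and alphabet $\Sigma$, where $|\Sigma|\ge2$. If a pair of variables carries a fraction $p>0$ of the constraints, replace these constraints by $\lceil\nu^2p\rceil$ copies of their conjunction. This leaves at most $2\nu^2$ constraints and a gap of at least $\varepsilon_0/2$.

*Facilities.* Choose a constant $r$ with $(1-\varepsilon_0/2)^r\le\eta$. A *test* is an $r$-tuple of constraints, and $k\le(2\nu^2)^r$ is the number of tests. A facility is a pair $(i,\sigma)$, where $i$ is a test and $\sigma$ assigns symbols to its at most $2r$ variables so that all its constraints hold. If some test has no facility, we reject.

Call a set of such pairs *consistent* if their tests are distinct and their assignments agree on common variables. A satisfiable instance has $k$ consistent facilities. In a no-instance every assignment passes at most $\eta k$ tests, so every consistent set of facilities has size at most $\eta k$.

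*Clients.* Write $K=K(k)$ and $\lambda=\lambda(k)$. We may assume that these are integers with $K\ge k$ and $\lambda\ge1$. Take the $M$ maps of Lemma 6 for $q=4(2rK)^2/\eta$.

Let $A$ be the set of all pairs $(i,\sigma')$, where $i$ is a test and $\sigma'$ is any assignment of values in $\{1,\dots,q\}$ to its variables. Define consistency in $A$ as above, and let $b(Q)$ be the largest size of a consistent subset of $Q$. Each map $\varphi$ in the list sends a facility $f=(i,\sigma)$ to the label $\varphi(f)=(i,\varphi\circ\sigma)$.

For each map, take a disjoint copy of the torus gadget with $L=D/\eta$ and $W=2KL\lambda/\eta$. The clients are the arcs of all copies, and the two attributes of an arc are its tail and its head. Thus $g=M|V|$. Put $t=kgW$ and $m=|X|-t$. Every vertex has out-degree at least $kW$, so $m\ge0$.

*Distances.* A facility $f$ is at distance 1 from the steps labelled $\varphi(f)$ in the copy of $\varphi$, for every $\varphi$. It is at distance 3 from all other clients. Any two clients, and any two facilities, are at distance 2. This is a metric.

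*Completeness.* Open $k$ consistent facilities. Under every $\varphi$, their labels form a consistent set $I$ of size $k$, so $|I\cap Q|\le b(Q)$ for all $Q$. In the copy of $\varphi$, assign to each open facility $f$ the set $Y_{\varphi(f)}$ of Lemma 5(i).

Every cluster is fair and has size $gW$, so exactly $t$ clients are served. The fraction of them served at distance 1 is at least $(L/(L+1))^D\ge1-\eta$. Hence $\mathrm{OPT}\le(1+8\eta)t$.

*Soundness.* Consider a no-instance, and a solution with violation $\lambda$ that opens a set $S$ of at most $K$ facilities. Within one cluster, the in-degree and out-degree of any vertex differ by at most $2\lambda$. In each copy, the served arcs therefore satisfy the hypothesis of Lemma 5(ii) with $\kappa=2K\lambda$, and $L\kappa=\eta W$.

The facilities in $S$ use at most $2rK$ symbols. By Lemma 6 and a union bound over pairs, all but at most $\eta M$ of the maps are injective on these symbols. For such a map $\varphi$, every consistent subset of $\varphi(S)$ is the image of a consistent subset of $S$. Hence $b(\varphi(S))\le\eta k$. For the remaining maps, $b(\varphi(S))\le k$.

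A client served at distance 1 in the copy of $\varphi$ is a step with a label in $\varphi(S)$. By Lemma 5(ii), the number of these clients is at most

$$\sum_\varphi\big(b(\varphi(S))+\eta\big)W|V|\le(2\eta k+\eta)gW\le3\eta t.$$

At least $t$ clients are served, so the cost is at least $3^z(1-3\eta)t$. Since $99\eta<\varepsilon$, this exceeds $(3^z-\varepsilon)(1+8\eta)t$. The supposed algorithm therefore distinguishes the two cases.

*Running time.* There are at most $k|\Sigma|^{2r}$ facilities. The gadget and $q$ are bounded in terms of $k$ alone, so $m\le|X|\le\xi(k)\log_2|\Sigma|$ for a computable function $\xi\ge1$. Considering whether or not $(\log_2|\Sigma|)^\delta\ge\xi(k)$ gives

$$m^{1-\delta}\le\max\{\log_2|\Sigma|,\ \xi(k)^{1/\delta}\}.$$

Both the reduction and the supposed algorithm thus run in time fpt in $\nu$. This contradicts Theorem 4. □

Theorem 5 covers every running time $\psi(k)(m+1)^{h(k)}n^{O(1)}$ with $h$ computable, because $(m+1)^{h(k)}/2^{\sqrt m}$ is bounded by a computable function of $k$. Its instances have only $O(\xi(k)\log n)$ clients, so for fixed $k$ they are already as small as the coresets used in [7].

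## 5 Conclusion

For fair $k$-MedO/$k$-MeaO with two attributes and constant additive violation, enumerating $k$ leaders gives ratios $3+\varepsilon$ and $9+\varepsilon$ at the price of a factor $(m+1)^k$ in the running time. Under SETH, an exponent of $(1-\delta)k$ permits no constant ratio. Under ETH, no exponent that is a computable function of $k$ permits a constant ratio below 3 or 9. In this setting, the framework of Chen et al. [7] is therefore optimal in both respects.

Both reductions use overlapping groups and equal bounds $\alpha_j=\beta_j$. We leave open whether the factor $(m+1)^k$ can be avoided when the groups are disjoint, or when every $\alpha_j/\beta_j$ is bounded away from 1.
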